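\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\va}{\boldsymbol a}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\vc}{\boldsymbol c}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vw}{\boldsymbol w}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}

\title{Topological Invariance and Rigidity in Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Yang, Poggio, Chuang and Ziyin that a permutation-equivariant, $K$-Lipschitz learning rule moves the set of neurons continuously, by a homeomorphism when the learning rate is below $1/K$, and by a diffeomorphism when in addition the rule is smooth and the set is open. The original proof of the last assertion uses invariance of domain, a Jacobian estimate and the inverse function theorem. We replace all three by two limits in a single inequality. These show that the hypotheses force the map to be a translation, so the whole theorem follows without taking a derivative. They also show that the smoothness hypothesis is very restrictive. We therefore prove the theorem under weaker hypotheses as well, which admit nonlinear maps and cover every reading of the original ones. That version takes two short paragraphs of calculus and quotes no inversion or fixed-point theorem.
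\end{abstract}

\section{Introduction}

The neurons in a layer of a neural network are interchangeable, and the usual training algorithms treat them alike. One can therefore view training as the motion of a cloud of points in the parameter space of a single neuron, and ask which features of the cloud survive. The main theorem of \citet{yang2025} answers this question without reference to an architecture or a loss. One step of training never tears the cloud, and a step of size $\eta<1/K$ preserves its topology and, under a smoothness hypothesis, its differentiable structure.

Their proof passes through four lemmas, and all of its heavy tools are spent on the differentiable structure. Invariance of domain shows that the new cloud is open. The induced map is then shown to be $C^1$, the singular values of its Jacobian are bounded, and the inverse function theorem is applied. We obtain the same conclusion by determining the map itself.

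Our argument has three parts.
\begin{enumerate}[itemsep=0pt,topsep=2pt,leftmargin=20pt]
\item A known inequality, obtained by swapping two neurons, writes the induced map as $\mathrm{id}+\eta u$ with $u$ a $K$-Lipschitz function. The topological assertions follow at once.
\item The same inequality, applied to a \emph{perturbed} collection of neurons, shows that $u$ is constant under the hypotheses of the differentiable assertion. That assertion becomes a statement about translations.
\item If the smoothness hypothesis is weakened so that $u$ can be nonlinear, a short classical argument takes the place of the second part.
\end{enumerate}
The new idea is the second part, which we call \textbf{rigidity}. The first two parts prove the theorem as it is stated. The first and third prove it under weaker hypotheses.

Section~\ref{sec:background} credits earlier work, and Section~\ref{sec:prelim} fixes the setting. The results are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and a comparison of proofs in Section~\ref{sec:discussion}. Appendix~\ref{sec:proofs} contains the complete proofs.

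\section{Background}\label{sec:background}

\paragraph{Permutation Symmetry.} \citet[Lemma 2.1]{simsek2021} observe that gradient flow on a symmetric loss keeps equal neurons equal and does not merge distinct ones in finite time. The quantitative swap inequality, Lemma~\ref{lem:swap} below, is Lemma~4 of \citet{yang2025}, where it is stated along the training trajectory. The one-line derivation that we use appears, for finitely many particles, in \citet[Appendix B.2]{krass2026}. Earlier, \citet[Section 4]{cavagnari2023} used swaps to show that a Lipschitz map of random variables that commutes with measure-preserving isomorphisms acts through a Lipschitz function depending only on the law. This is the closest relative we know of the first limit in our rigidity argument, which shows that moving two neurons does not alter $u$ at an accumulation point.

\paragraph{Critical Learning Rates.} The threshold $1/K$ is familiar from optimization: below it, a gradient step on a $C^2$ loss with $K$-Lipschitz gradient is a diffeomorphism of the full parameter space \citep{lee2016}. The theorem considered here concerns instead the subset of $\R^D$ that the individual neurons occupy.

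\paragraph{Topology.} Invariance of domain says that a continuous injection from an open subset of $\R^D$ into $\R^D$ has open image. It is usually proved with homology \citep[Theorem 2B.3]{hatcher2002}. For the identity plus a contraction there is a classical elementary argument, which underlies the textbook inverse function theorem \citep[Theorem 9.24]{rudin1976}. Our proof of Theorem~\ref{thm:weak} is an instance of that argument. It finds a fixed point by minimizing displacement, as in the usual proof of the compact case of Edelstein's theorem \citep{edelstein1962}. None of the results in this section is assumed in our proofs.

\section{Preliminaries}\label{sec:prelim}

We use the setting of \citet{yang2025}. The theorem concerns a single training step, so we fix the time $t$ and omit it from the notation.

\paragraph{Notations.} Let $D\ge1$, and let $I$ be a nonempty set of any cardinality. A \emph{collection} is an element $\cW=\{\vw_i\}_{i\in I}$ of $(\R^D)^I$. We put
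\[
\|\cW-\cW'\|=\Big(\sum_{i\in I}\|\vw_i-\vw_i'\|^2\Big)^{1/2}
\]
when only finitely many entries differ, and $\|\cW-\cW'\|=+\infty$ otherwise. The collection $\ve_i\cdot\vz$ has $\vz$ at index $i$ and zero elsewhere. A finitely supported permutation $P$ of $I$ acts by $(P\cW)_i=\vw_{P(i)}$.

\paragraph{Problem Setting.} The current neurons form a collection $\cX=\{\vx_i\}_{i\in I}$. An update rule $U:(\R^D)^I\to(\R^D)^I$ and a step size $\eta>0$ move them to
\[
\vx_i^+=\vx_i+\eta\,U_i(\cX).
\]
The sets $S=\{\vx_i: i\in I\}$ and $S^+=\{\vx_i^+: i\in I\}$ carry the subspace topology from $\R^D$. We study the induced map $f:S\to S^+$ given by $f(\vx_i)=\vx_i^+$, which we will show to be well defined. In the notation of Yang et al., these three objects are $S^{(t)}$, $S^{(t+1)}$ and $\widehat U^{(t)}$. The hypotheses are the following.

\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=13pt]
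\item \textbf{(P1) Equivariance Property}: $U(P\cW)=PU(\cW)$ for all collections $\cW$ and all finitely supported permutations $P$.
\item \textbf{(P2-$K$) $K$-Continuity Property}: $\|U(\cW)-U(\cW')\|\le K\|\cW-\cW'\|$ for all collections $\cW,\cW'$, where $K>0$.
\item \textbf{(P3) Smoothness Property}: For each $\vy\in S$, let $j(\vy)$ be an arbitrarily chosen index with $\vx_{j(\vy)}=\vy$. For $\vy\notin S$, interpret $\ve_{j(\vy)}$ as zero. For every $i\in I$, the function
\begin{equation}\label{eq:g}
g_i(\vy,\vz)=U_i\big(\cX+(\ve_i-\ve_{j(\vy)})\cdot\vz\big)
\end{equation}
is $C^1$ on $(\R^D)^2$.
\end{itemize}

\paragraph{Remark.} There is a choice to make in P3 only when neurons coincide. We assume P3 for just one choice of $j(\cdot)$, which also covers the reading in which it must hold for all choices. One could further let the choice depend on $i$. That reading is covered in Section~\ref{sec:weak}.

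\section{Topological Properties of Learning}\label{sec:main}

The distance between two entries of a collection is, up to a factor $\sqrt2$, the distance that the collection moves when those entries are swapped. An equivariant map therefore passes its Lipschitz constant down to individual neurons.

\begin{lemma}[Swap Inequality]\label{lem:swap}
Assume P1 and P2-$K$. For every collection $\cW$ and all $i,k\in I$,
\[
\|U_i(\cW)-U_k(\cW)\|\le K\|\vw_i-\vw_k\|.
\]
\end{lemma}

Taking $\cW=\cX$ shows that $u(\vx_i):=U_i(\cX)$ is a well-defined $K$-Lipschitz function $u:S\to\R^D$. Hence $f$ is well defined too, and
\begin{equation}\label{eq:f}
f=\mathrm{id}+\eta u .
\end{equation}

\subsection{Topological Invariance}

Lemma~\ref{lem:swap} also applies to the perturbed collection in \eqref{eq:g}. When $j(\vy)\neq i$, that perturbation carries neuron $i$ to a new position, where it must share the update of its new neighbors. When $j(\vy)=i$, the perturbation cancels and the neuron keeps its old update. Continuity in $\vy$ makes the two updates equal.

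\begin{lemma}[Rigidity]\label{lem:rigid}
Assume P1, P2-$K$ and P3. If $S$ has no isolated point, then $u$ is constant.
\end{lemma}

The two lemmas give Theorem~1 of \citet{yang2025}.

\begin{theorem}[Main]\label{thm:main}
Assume P1 and P2-$K$.
\begin{enumerate}[label=\roman*.,itemsep=0pt,topsep=2pt,leftmargin=20pt]
\item The map $f:S\to S^+$ is continuous and onto.
\item When $S$ is compact, so is $S^+$, and $f$ is a quotient map.
\item When $\eta K<1$, the map $f$ is a homeomorphism.
\item When $\eta K<1$, P3 holds and $S$ is open in $\R^D$, the set $S^+$ is open and $f$ is a $C^1$-diffeomorphism.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{sec:proof-main}, gives more than part iv asks. It shows that $f$ is a translation, it does not use $\eta K<1$, and it needs only the continuity of $g_i$ in its first argument.

\subsection{Invariance under Weaker Properties}\label{sec:weak}

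Part iv was presumably meant to describe more than translations, so we also give a proof that is independent of Lemma~\ref{lem:rigid}. The first property below is the alternative to P2-$K$ from Appendix~D of \citet{yang2025}. The second is the consequence of P3 that their proof uses, and it applies when $S$ is open.
\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=13pt]
\item \textbf{(P2$'$)} $\|U_i(\cW)-U_i(\cW')\|\le\frac K2\|\cW-\cW'\|$ for all $i$, $\cW$ and $\cW'$.
\item \textbf{(P3$'$)} The function $u$ is $C^1$ on $S$.
\end{itemize}

\begin{theorem}\label{thm:weak}
Assume P1, and either P2-$K$ or P2$'$. Then parts i--iv of Theorem~\ref{thm:main} hold with P3$'$ in place of P3. Moreover, for open $S$, P3 implies P3$'$ however the indices in \eqref{eq:g} are chosen, even if the choice depends on $i$.
\end{theorem}

\section{Examples: Constant Drift and Weight Decay}\label{sec:examples}

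Let $\varphi:\R^D\to\R^D$ be $C^1$ and $K$-Lipschitz, and set $U_i(\cW)=\varphi(\vw_i)$. Place one neuron at each point of a nonempty open set $S$. Then P1, P2-$K$ and P3$'$ hold, with $u=\varphi|_S$, and
\[
g_i(\vy,\vz)=\begin{cases}\varphi(\vx_i+\vz),&\vy\ne\vx_i,\\ \varphi(\vx_i),&\vy=\vx_i.\end{cases}
\]

\paragraph{Constant Drift.} This formula shows that P3 holds exactly when $\varphi$ is constant. So the hypotheses of Theorem~\ref{thm:main}.iv can be met, and every translation occurs.

\paragraph{Weight Decay.} For $\varphi(\vx)=-K\vx$, P3 fails but Theorem~\ref{thm:weak} applies. Here $f(\vx)=(1-\eta K)\vx$ collapses $S$ to a point at $\eta K=1$, so the strict inequality in part iii is necessary.

\paragraph{Remark.} Suppose that we place two neurons at each point of $S$ and always choose the index in \eqref{eq:g} to differ from $i$. Then $g_i(\vy,\vz)=\varphi(\vx_i+\vz)$ is $C^1$ for every $\varphi$ as above. Rigidity can thus fail when the choice depends on $i$, which is why that reading is handled by Theorem~\ref{thm:weak}.

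\section{Discussion}\label{sec:discussion}

\paragraph{Comparison of Proofs.} We know of no proof of the full theorem in the literature other than that of \citet{yang2025}. It can be shortened in two routine ways. Its four lemmas can be condensed using the derivation of \citet{krass2026}, and invariance of domain can be dropped because the inverse function theorem also yields openness. Even then, one must prove that $f$ is $C^1$, prove that its Jacobian is invertible, and quote the inverse function theorem. Our proof of Theorem~\ref{thm:main} has none of these steps. It uses only the triangle inequality, limits and elementary facts about compact sets. The gain is in part iv; for parts i--iii we have only condensed the original reasoning.

\paragraph{Nonlinear Maps.} By Section~\ref{sec:examples}, Theorem~\ref{thm:weak} includes the statement that the identity plus a $C^1$ contraction of $\R^D$ is a diffeomorphism onto an open set. Any proof of it must therefore solve an equation and differentiate an inverse. The form \eqref{eq:f} lets us do both directly, without the normalization, localization and mean value estimate that the general inverse function theorem requires.

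\paragraph{Scope of Rigidity.} Lemma~\ref{lem:rigid} reflects the way P3 is formulated. It says nothing about finite networks, where every point of $S$ is isolated, and it does not affect parts i--iii. For applications to infinitely wide networks, P3$'$ is the more useful hypothesis.

\newpage
\appendix

\section{Proofs of Theoretical Results}\label{sec:proofs}

The first three subsections form the complete proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:swap}}

Let $P$ exchange $i$ and $k$. By P1 and P2-$K$,
\begin{align*}
\sqrt2\,\|U_i(\cW)-U_k(\cW)\|&=\|U(\cW)-PU(\cW)\|=\|U(\cW)-U(P\cW)\|\\
&\le K\|\cW-P\cW\|=\sqrt2\,K\|\vw_i-\vw_k\|. \tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:rigid}}

Let $\va,\vb\in S$ and $i=j(\va)$. Fix $\vy\in S\setminus\{\va\}$ and set
\[
\cW=\cX+(\ve_i-\ve_{j(\vy)})\cdot(\vb-\va).
\]
Then $U_i(\cW)=g_i(\vy,\vb-\va)$, and $\vw_i=\vb$ because $j(\vy)\ne i$. The distance $\|\cW-\cX\|$ is finite, so by P2-$K$ the distance $\|U(\cW)-U(\cX)\|$ is finite too. By the definition of this distance, all but finitely many $k$ satisfy $\vw_k=\vx_k$ and $U_k(\cW)=u(\vx_k)$. For these $k$, Lemma~\ref{lem:swap} reads
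\[
\|g_i(\vy,\vb-\va)-u(\vx_k)\|\le K\|\vb-\vx_k\|.
\]
Since $\vb$ is not isolated in $S$, we can let $\vx_k\to\vb$ along such indices. As $u$ is continuous, this gives $g_i(\vy,\vb-\va)=u(\vb)$.

Since $\va$ is not isolated either, we can now let $\vy\to\va$ in $S\setminus\{\va\}$. As $g_i$ is continuous and $j(\va)=i$,
\[
u(\vb)=g_i(\va,\vb-\va)=U_i(\cX)=u(\va). \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{enumerate}[label=\roman*.,itemsep=3pt,leftmargin=20pt]
\item By \eqref{eq:f}, $f$ is Lipschitz. It is onto by the definition of $S^+$.

\item The continuous image $S^+=f(S)$ is compact. If $C\subseteq S^+$ and $f^{-1}(C)$ is closed in $S$, then $f^{-1}(C)$ is compact, so $C=f(f^{-1}(C))$ is compact and hence closed. Thus $f$ is a quotient map.

\item By \eqref{eq:f} and the triangle inequality,
\begin{equation}\label{eq:lower}
\|f(\vx)-f(\vx')\|\ge(1-\eta K)\|\vx-\vx'\|\qquad(\vx,\vx'\in S).
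\end{equation}
So $f$ is injective and its inverse is Lipschitz.

\item An open subset of $\R^D$ has no isolated point. By Lemma~\ref{lem:rigid}, $f(\vx)=\vx+\vc$ for a fixed vector $\vc$. Hence $S^+=S+\vc$ is open and $f$ is a $C^1$-diffeomorphism. \qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:weak}}

\paragraph{The hypotheses.} Lemma~\ref{lem:swap} also holds under P2$'$. Indeed, if $P$ exchanges $i$ and $k$, then
\[
\|U_i(\cW)-U_k(\cW)\|=\|U_i(\cW)-U_i(P\cW)\|\le\tfrac{K}{\sqrt2}\|\vw_i-\vw_k\|.
\]
So \eqref{eq:f} and parts i--iii hold with the same proofs.

Let $S$ be open, and fix $i\in I$. For $\vy\in S$ and any $j$ with $\vx_j=\vy$, the collection $\cX+(\ve_i-\ve_j)\cdot(\vy-\vx_i)$ is $\cX$ with entries $i$ and $j$ exchanged. As in \citet{yang2025}, P1 then gives $g_i(\vy,\vy-\vx_i)=U_j(\cX)=u(\vy)$. So P3 implies P3$'$ for every choice of indices.

It remains to prove part iv from P3$'$. Write $q=\eta K<1$ and fix $\va\in S$.

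\paragraph{The image is open.} Take a closed ball $B\subseteq S$ with center $\va$ and radius $r>0$, and let $\|\vy-f(\va)\|\le(1-q)r$. The $q$-Lipschitz map $T\vx=\vy-\eta u(\vx)$ sends $B$ into $B$, because
\[
\|T\vx-\va\|\le\|\vy-f(\va)\|+\eta\|u(\va)-u(\vx)\|\le(1-q)r+qr=r.
\]
Let $\vx$ minimize $\|\vx-T\vx\|$ on the compact set $B$. Then
\[
\|\vx-T\vx\|\le\|T\vx-T(T\vx)\|\le q\|\vx-T\vx\|,
\]
so $T\vx=\vx$, which says that $f(\vx)=\vy$. Hence $S^+$ contains a ball around $f(\va)$.

\paragraph{The inverse is $C^1$.} By P3$'$, $f$ is $C^1$. Its derivative $A=f'(\va)$ is invertible, since $\|A-\mathrm{Id}\|=\eta\|u'(\va)\|\le q<1$. Let $h=f^{-1}$. By \eqref{eq:lower}, $\|h(\vy)-\va\|\le\|\vy-f(\va)\|/(1-q)$. Expanding $f$ at $\va$ therefore gives
\[
\vy-f(\va)=A\big(h(\vy)-\va\big)+o\big(\|\vy-f(\va)\|\big)\qquad\text{as }\vy\to f(\va).
\]
Multiplying by $A^{-1}$ shows that $h$ is differentiable at $f(\va)$ with derivative $A^{-1}$. Thus $h'(\vy)=f'(h(\vy))^{-1}$ for all $\vy\in S^+$, and this is continuous in $\vy$. \qed

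\end{document}
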